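# The Sample Complexity of Identifying the Best Diffusion Arm with Fixed Confidence

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how long it takes to find, with error probability at most $\delta$, which of $K$ rested diffusions on the $d$-dimensional torus has the largest stationary mean. Paths are observed continuously, the constant diffusion coefficient and the smooth reward are known, and the drifts are smooth and unknown. For $d=1$, with no further knowledge, one strategy attains the change of measure bound $T^*\log\frac1\delta$ on every instance as $\delta\to0$. For $d\ge2$, identification is impossible if the drifts are unrestricted. A known $L^p$ bound on them makes it possible if and only if $p\ge d$, and $T^*$ is then attained again (Theorems 7 and 8). Dimension two is exceptional: for unrestricted drifts $T^*$ is finite on every instance, although no valid strategy exists. For $d\ge3$ we find the order of growth of $T^*$ in the $L^p$ bound when $p>d$, and that of $\log T^*$ when $p=d$ (Theorem 4).

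**Keywords:** multi-armed bandits, best Markovian arm identification, diffusions, nonparametric sequential testing

## 1. Introduction

Suppose that $K$ Markov processes can be run one at a time, each pausing while another is observed, and that we must name the one with the best long-run average reward. A change of measure argument gives a lower bound on the time needed. We ask whether this bound is the right answer when the state space is a continuum and the dynamics have no parametric form.

The argument originates in the regret bounds of Lai and Robbins (1985), which Anantharam et al. (1987) carried over to finite Markov chains. For i.i.d. arms in an exponential family, Garivier and Kaufmann (2016) identified the characteristic time $T^*$ of best arm identification and attained it. Moulos (2019a) formulated the corresponding lower bound for one-parameter families of chains on a countable state space, and asked for the exact sample complexity. Moulos (2019b) came within a factor of four for finite exponential families. Sethi et al. (2026) obtained asymptotically optimal tests for a single finite chain without parametric structure.

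For independent observations, it is now known that relative entropy can overstate what is achievable. Ram and Ramdas (2026) showed this for sequential tests, and proved that weak lower semicontinuity rules it out. Degenne and Serré (2026) found the exact constant for i.i.d. bandits, and constructed models on countable alphabets where it differs from $T^*$.

Here the arms are periodic diffusions, a standard model of nonparametric statistics (Nickl and Ray, 2020). They need not be reversible. In dimension one we attain $T^*$ over all smooth drifts, with no bound on their size or mixing time. For $d\ge2$ and drifts known to satisfy $\|b\|_p<M$, our results are as follows. Growth rates refer to a fixed instance as $M\to\infty$, and $\beta=(d-2)/(1-d/p)$.

| | no bound, or $p<d$ | $p=d$ | $p>d$ |
|---|---|---|---|
| $d=2$ | $T^*<\infty$, no valid strategy | $T^*$ attained, bounded in $M$ | $T^*$ attained, bounded in $M$ |
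| $d\ge3$ | $T^*=\infty$, no valid strategy | $T^*$ attained, $\log T^*\asymp M^d$ | $T^*$ attained, $T^*\asymp M^\beta/(\log M)^{\beta+2}$ |

The obstruction is a small, deep trap at a rewarding point. Rarely seen alternatives of this kind go back to Bahadur and Savage (1956), and Hira et al. (2026) use an added absorbing state for the same purpose. On the circle, the path visits every possible location of a trap. For $d\ge3$, a trap is both unlikely to be seen and cheap in relative entropy. For $d=2$ it is unlikely to be seen but expensive, so the lower bound overlooks it.

Most of the work lies in the upper bound, particularly in the noncompact case $d=1$ and at the critical exponent $p=d$. We use typical set tests in the manner of Hoeffding (1965), and prove error bounds that hold uniformly over the drifts. Learning the best test from a countable list is a device we borrow from Degenne and Serré (2026). The resulting strategy establishes attainability; we make no claim that it is computationally efficient.

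## 2. Preliminaries

The state space is $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. Integrals and norms refer to Lebesgue measure. A smooth vector field $b$ defines the diffusion and generator
$$dX_t=b(X_t)\,dt+\sqrt2\,dW_t,\qquad L_b=\Delta+b\cdot\nabla .$$
Write $Q_{b,x}$ for its law from $x$, and $\pi_b$ for its smooth positive stationary density. For fixed $b$, the time-one transition density is bounded below, so the process is uniformly geometrically ergodic. The Poisson equation $L_bh=\int\varphi\pi_b-\varphi$ has a smooth solution for every smooth $\varphi$. On the circle,
$$\pi_b(x)\propto\int_x^{x+1}\exp\Big(-\int_x^yb\Big)\,dy.\tag{1}$$

Fix a smooth nonconstant reward $f$. The stationary mean and the stationary relative entropy are
$$\mu(b):=\int f\pi_b,\qquad D(b\,\|\,c):=\frac14\int|b-c|^2\pi_b .$$
The second formula comes from Girsanov's theorem: under $Q_{c,x}$, for every smooth field $u$,
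$$\exp\Big(\frac12\int_0^tu\cdot(dX-c\,ds)-\frac14\int_0^t|u|^2ds\Big)\tag{2}$$
is a martingale, and it is the density of $Q_{c+u,x}$ up to time $t$.

For $p\in[1,\infty]$ and $M\in(0,\infty]$, the family of possible drifts is
$$\Theta:=\{b\text{ smooth}:\|b\|_p<M\}.$$
For $d=1$ we consider only $M=\infty$, since a strategy valid for all smooth drifts is valid for any subfamily. We call $\Theta$ *regular* if $d=1$, or if $d\ge2$, $p\ge d$ and $M<\infty$. Otherwise we call it *singular*.

We use two ways of modifying a drift. Both follow from the stationarity equation $\operatorname{div}J_b=0$, where $J_b:=b\pi_b-\nabla\pi_b$.

1. *Reweighting.* For smooth $g$, the drift
$$b^g:=b+\nabla g+(e^{-g}-1)J_b/\pi_b$$
has stationary density proportional to $\pi_be^g$. Indeed, $b^g\pi_be^g-\nabla(\pi_be^g)=J_b$.

2. *Mixing.* For smooth $c,e$ and $t\in[0,1]$, the drift
$$c\oplus_te:=c+\omega(e-c),\qquad\omega:=\frac{t\pi_e}{(1-t)\pi_c+t\pi_e},$$
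has stationary density $(1-t)\pi_c+t\pi_e$. Its mean is therefore $(1-t)\mu(c)+t\mu(e)$.

Besides the Poincaré and Sobolev inequalities, we need three classical facts.

- **Moser–Trudinger inequality** (Moser, 1971). For $d\le2$, $\int e^g\le C\exp(\int g+C\|\nabla g\|_2^2)$.
- **Stampacchia's lemma** (Stampacchia, 1965). Suppose $\lambda\ge0$ is nonincreasing and $\lambda(t+h)\le(A/h)^\alpha\lambda(t)^\theta$ for all $t\ge t_0$ and $h>0$, where $\alpha>0$ and $\theta>1$. Then $\lambda$ vanishes beyond $t_0+2^{\theta/(\theta-1)}A\lambda(t_0)^{(\theta-1)/\alpha}$.
- **Khasminskii's lemma** (Khasminskii, 1959). If $V\ge0$ and $\sup_x\mathbb E_x\int_0^1V(X_t)dt\le\alpha<1$, then $\sup_x\mathbb E_x\exp\int_0^1V(X_t)dt\le1/(1-\alpha)$.

Constants $C$ may change from line to line.

## 3. Diffusion Bandit Model

A bandit model consists of $K\ge2$ independent diffusions, with drifts $\boldsymbol b\in\Theta^K$ and arbitrary initial distributions $\boldsymbol q$. Pulling an arm runs it for one unit of time and reveals that piece of its path. The other arms do not move.

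A strategy has a sampling rule based on past observations, a stopping time $\tau_\delta$ that counts pulls, and a decision $\hat a$ made on stopping. The models for which the answer $a$ is wrong form the set
$$\mathcal A_a:=\{\boldsymbol c\in\Theta^K:\mu(c_a)<\max_j\mu(c_j)\}.$$
Let $\mathcal T\subset\Theta^K$ be the set of instances with a unique best arm $a^*(\boldsymbol b)$, and put $\operatorname{Alt}(\boldsymbol b):=\mathcal A_{a^*(\boldsymbol b)}$.

**Definition 1 ($\delta$-PC).** *A strategy is $\delta$-sound if*
$$\mathbb P_{(\boldsymbol q,\boldsymbol c)}(\tau_\delta<\infty,\ \boldsymbol c\in\mathcal A_{\hat a})\le\delta\quad\text{for all }\boldsymbol q\text{ and all }\boldsymbol c\in\Theta^K.$$
*It is $\delta$-PC if, in addition, $\mathbb E_{(\boldsymbol q,\boldsymbol b)}\tau_\delta<\infty$ for all $\boldsymbol q$ and all $\boldsymbol b\in\mathcal T$.*

The characteristic time of $\boldsymbol b\in\mathcal T$ is defined by
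$$T^*(\boldsymbol b)^{-1}:=\sup_wv(w),\qquad v(w):=\inf_{\boldsymbol c\in\operatorname{Alt}(\boldsymbol b)}\sum_{a=1}^Kw_aD(b_a\,\|\,c_a),$$
where $w$ ranges over probability vectors. Permuting the arms gives an alternative, so $v$ is b ounded. The supremum is unchanged if we require all $w_a>0$.

## 4. The Characteristic Time

The first lemma bounds the cost of changing a stationary density from below. It is a level set form of an estimate of Bogachev and Röckner (1995). The second supplies the traps. Both are proved in Appendix A.1.

**Lemma 2.** *Let $b,c$ be smooth and $\pi_c\propto\pi_be^g$. For every open interval $I\subseteq\mathbb R$,*
$$\int_{\{g\in I\}}|\nabla g|^2\pi_b\le\int_{\{g\in I\}}|c-b|^2\pi_b .$$

**Lemma 3.** *Let $d\ge2$, let $b$ be smooth, and let $z\in\mathbb T^d$. For small $r>0$ there are smooth drifts $c_r$ and $\tilde c_r$, whose means tend to $f(z)$ as $r\to0$, such that*
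$$|c_r-b|(x)\le\frac{C\,\mathbf 1\{|x-z|\le\sqrt r\}}{\max(r,|x-z|)},\qquad|\tilde c_r-b|(x)\le\frac{C\log(1/r)}r\,\mathbf 1\{|x-z|\le r\}.$$

**Theorem 4.** *Let $\boldsymbol b\in\mathcal T$.*

*(a) $T^*(\boldsymbol b)<\infty$ if and only if $d\le2$ or $\Theta$ is regular.*

*(b) Let $d\ge3$. As $M\to\infty$, with constants depending on $\boldsymbol b,f,d,p$,*
$$\log T^*(\boldsymbol b)\asymp M^d\quad\text{if }p=d,\qquad T^*(\boldsymbol b)\asymp\frac{M^\beta}{(\log M)^{\beta+2}}\quad\text{if }d<p\le\infty,$$
*where $\beta=(d-2)/(1-d/p)$.*

**Proof.** *Lower bounds on $T^*$, for $d\ge3$.* Let $b$ be the drift of a suboptimal arm. Choose $z$ with $f(z)>\max_a\mu(b_a)$, which is possible because $f$ is nonconstant. Replacing $b$ by a trap $c\in\Theta$ from Lemma 3, with $r$ small, gives an alternative. Hence $1/T^*\le D(b\,\|\,c)$.

The first trap satisfies $D(b\,\|\,c_r)\le Cr^{(d-2)/2}$, and $\|c_r-b\|_p\to0$ if $p<d$. Thus $T^*=\infty$ for singular $\Theta$. It also satisfies $\|c_r-b\|_d^d\le C\log(1/r)$. For $p=d$ we may therefore take $\log(1/r)$ to be a small multiple of $M^d$.

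For $p>d$, take $r=(A\log M/M)^{1/(1-d/p)}$ with $A$ a large constant. Then
$$\|\tilde c_r-b\|_p\le Cr^{d/p-1}\log\tfrac1r\le M/2,\qquad D(b\,\|\,\tilde c_r)\le Cr^{d-2}\log^2\tfrac1r\le CM^{-\beta}(\log M)^{\beta+2}.$$

*Upper bounds on $T^*$.* In every alternative, the mean of some arm moves by at least half the gap between the two best means. For that arm, write $b$ for the true drift, $c=b+u$ for the new one, and $\pi_c\propto\pi_be^g$, where $g$ has Lebesgue median zero. Then
$$\int|e^g-1|\ge\gamma\tag{3}$$
for some $\gamma=\gamma(\boldsymbol b,f)>0$. Uniform weights $w$ show that it suffices to bound $\varepsilon:=\|u\|_2^2$ from below. Lemma 2 and the Poincaré inequality give
$$\|g\|_2+\|\nabla g\|_2\le C\sqrt\varepsilon .$$

If $d\le2$ and $\varepsilon\le1$, the Moser–Trudinger inequality yields
$$\int|e^g-1|\le\|g\|_2\,\|1+e^g\|_2\le C\sqrt\varepsilon .$$
So $\varepsilon$ is bounded below, for every $p$ and $M$.

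Let $d\ge3$ and $\lambda(t):=|\{g>t\}|$. For $t\ge0$ and $h>0$, the function $\min((g-t)^+,h)$ vanishes on at least half of the torus. The Sobolev inequality and Lemma 2 give
$$h^2\lambda(t+h)^{1-2/d}\le C\int_{\{t<g<t+h\}}|u|^2.\tag{4}$$

Suppose $p\ge d$ and $M<\infty$. For integers $t\ge0$ put $e_t:=\int_{\{t<g<t+1\}}|u|^d$, so that $\sum_te_t\le(2M)^d$. By (4) and Hölder's inequality,
$$\lambda(t+1)^{1-2/d}\le Ce_t^{2/d}\lambda(t)^{1-2/d}.$$
Hence $\lambda(t+1)\le e^{-2}\lambda(t)$ for all but $CM^d$ values of $t$. Since $\lambda(1)\le\|g\|_1$,
$$\int|e^g-1|\le e\|g\|_1+\sum_{t\ge1}e^{t+1}\lambda(t)\le Ce^{CM^d}\sqrt\varepsilon .$$
Together with (3), this completes (a) and the case $p=d$.

For $p>d$, the right side of (4) is at most $CM^2\lambda(t)^{1-2/p}$. Also, (4) gives $\lambda(t)\le(C\varepsilon/t^2)^{d/(d-2)}$. By Stampacchia's lemma, for every $t>0$,
$$\max g\le t+CM\lambda(t)^{1/d-1/p}\le t+CM(\varepsilon/t^2)^{1/\beta}.$$
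Take $t=\frac18\log M$. If $\varepsilon\le\kappa M^{-\beta}(\log M)^{\beta+2}$ for a small enough constant $\kappa$, then $\max g\le\frac14\log M$. As $\beta\ge1$, this implies
$$\int|e^g-1|\le CM^{1/4}\sqrt\varepsilon\to0,$$
which contradicts (3). ∎

For a gradient drift $b$ and $M=\infty$, the choice $c=b+\nabla g$ gives equality in Lemma 2. The least cost of moving the mean to $\theta$ is therefore
$$\inf\Big\{\frac14\int|\nabla g|^2\pi_b:\int(f-\theta)e^g\pi_b=0\Big\}.$$
For $d=2$, $b=0$ and $\mu(0)<\theta<\max f$, this is the variational problem by which Kazdan and Warner (1974) prescribe the Gaussian curvature $f-\theta$ on the torus.

## 5. The Sample Complexity

For regular $\Theta$ we need a notion of two drifts being close.

- If $d=1$, put $\operatorname{dist}(c,c'):=|\mu(c)-\mu(c')|$.
- If $d\ge2$, the closed ball $\overline\Theta:=\{c\in L^p:\|c\|_p\le M\}$ is compact and metrizable in the weak topology of $L^d$. Let $\operatorname{dist}$ be a metric for this topology.

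The next lemma gives a single test that works against all drifts, at the price of replacing each drift by a close one. The lemma after it shows that this replacement costs nothing in the limit. They are proved in Appendices A.3 and A.4.

**Lemma 5.** *Let $\Theta$ be regular, $b\in\Theta$ and $\eta\in(0,1)$. There are events $E_T$, $T=1,2,\dots$, determined by the path on $[0,T]$, with the following properties.*

*(i) For the stationary process with drift $b$, the probability of $E_T$ tends to one.*

*(ii) For every $c\in\Theta$ there is $c'\in\Theta$ with $\operatorname{dist}(c,c')\le\eta$ such that, for all $x$ and $T$,*
$$Q_{c,x}(E_T)\le\exp\big(-T[(1-\eta)D(b\,\|\,c')-\eta]\big).$$

**Lemma 6.** *Let $\Theta$ be regular, $\boldsymbol b\in\mathcal T$, and all $w_a>0$. If $\boldsymbol c^k\in\operatorname{Alt}(\boldsymbol b)$ and $\boldsymbol c'^k\in\Theta^K$ satisfy $\max_a\operatorname{dist}(c_a^k,c_a'^k)\to0$, then*
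$$\liminf_k\sum_aw_aD(b_a\,\|\,c_a'^k)\ge v(w).$$

**Theorem 7.** *Let $d=1$ and $M=\infty$, or let $d\ge2$, $p\ge d$ and $M<\infty$. Every family of $\delta$-PC strategies satisfies*
$$\liminf_{\delta\to0}\frac{\mathbb E_{(\boldsymbol q,\boldsymbol b)}\tau_\delta}{\log(1/\delta)}\ge T^*(\boldsymbol b)\quad\text{for all }\boldsymbol q\text{ and }\boldsymbol b\in\mathcal T.$$
*There is one such family, with a sampling rule independent of $\delta$, for which*
$$\lim_{\delta\to0}\frac{\mathbb E_{(\boldsymbol q,\boldsymbol b)}\tau_\delta}{\log(1/\delta)}=T^*(\boldsymbol b)\quad\text{for all }\boldsymbol q\text{ and }\boldsymbol b\in\mathcal T.$$

**Proof.** *Lower bound.* We follow Garivier and Kaufmann (2016) and Moulos (2019a), using the Poisson equation as in Sethi et al. (2026). Let $N_a$ be the number of pulls of arm $a$, and fix $\boldsymbol c\in\operatorname{Alt}(\boldsymbol b)$. For $\delta<1/2$, apply the data processing inequality to the event $\{\tau_\delta<\infty,\hat a=a^*(\boldsymbol b)\}$. By (2),
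$$(1-2\delta)\log\frac{1-\delta}\delta\le\sum_a\mathbb E\int_0^{N_a}\tfrac14|b_a-c_a|^2(X_{a,t})\,dt\le\sum_a\mathbb E[N_a]\,D(b_a\,\|\,c_a)+C(\boldsymbol b,\boldsymbol c).$$
The last step is optional stopping with a bounded solution of the Poisson equation. Take a subsequence realizing the lower limit, along which $\mathbb EN_a/\mathbb E\tau_\delta\to w_a$. Divide by $\log(1/\delta)$, pass to the limit, and then minimize over $\boldsymbol c$. The lower limit is at least $1/v(w)\ge T^*(\boldsymbol b)$.

*Block tests.* A *block test for the answer $a$* is a pair $(n,\psi)$, where $n\in\mathbb Z_{>0}^K$ and $\psi$ is a bounded measurable function of $K$ paths of durations $n_1,\dots,n_K$. We require $\mathbb Ee^\psi\le1$ under every $\boldsymbol c\in\mathcal A_a$, from all starting points. Its *rate* at $\boldsymbol b$ is the stationary expectation of $\psi/|n|$, where $|n|=\sum_an_a$. By Jensen's inequality, a test for a wrong answer has rate at most zero.

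We claim that the rates of the tests for $a^*(\boldsymbol b)$ have supremum at least $1/T^*(\boldsymbol b)$. Fix positive weights $w$ and $\epsilon>0$. Put $n_a=\lceil Tw_a\rceil$, and let $E$ be the product of the events $E_{n_a}$ that Lemma 5 gives for the drifts $b_a$. By Lemma 6 and independence, if $\eta$ is small enough, then $E$ has probability at most $e^{-H}$ under every alternative and from every start, where $H:=T(v(w)-2\epsilon)$. Therefore
$$\psi:=\log\big(\tfrac12+\tfrac12e^H\mathbf 1_E\big)\ge H\mathbf 1_E-\log2$$
defines a block test. By Lemma 5(i), its rate is at least $v(w)-2\epsilon-o(1)$ as $T\to\infty$. This proves the claim.

Fix $a$, $n$ and an integer bound on $|\psi|$. The corresponding tests form a separable subset of $L^1$ of the stationary driftless law, and we choose a countable dense family among them. Every stationary law on these finite time intervals is absolutely continuous with respect to the driftless one. Taking the union of the chosen families, we obtain one countable list for which the claim holds at every $\boldsymbol b\in\mathcal T$. Begin the list with the test $n=(1,\dots,1)$, $\psi=0$.

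*The strategy.* Keep scores $Z_1,\dots,Z_K$, initially zero. In stage $i$, let $m=m_i:=K+\lfloor i^{1/12}\rfloor$. Call a test *active* if it is among the first $m$ and has $|n|\le m$ and $|\psi|\le m$.

1. Run each active test on $m^6$ consecutive blocks. Select the one with the largest average of $\psi/|n|$.
2. Run the selected test on $\lfloor m^{10}/|n|\rfloor$ further blocks. Add these values of $\psi$ to the score of its answer.
3. If some $Z_a\ge\log(K/\delta)$, stop and answer $a$.

Under $\mathcal A_a$, the process $e^{Z_a}$ is a nonnegative supermartingale. Ville's inequality and a union bound show that the strategy is $\delta$-sound.

*Its stopping time.* Fix $\boldsymbol b\in\mathcal T$. Every block runs every arm for at least one unit of time. By uniform geometric ergodicity, a sum of $N$ consecutive values of an active $\psi$ has bias at most $Cm$ and standard deviation at most $Cm\sqrt N$, from any start. Here $C$ depends only on $\boldsymbol b$.

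The expected largest estimation error in step 1 is thus at most $C/m$. Let $r_m$ be the best active rate. Given the past, the expected increase of $Z_{a^*}$ in a stage is at least
$$m^{10}(r_m-C/m)-Cm.$$
This bound allows for the selection of a test with a wrong answer, since its contribution, zero, is at least $m^{10}$ times its rate. A stage uses at most $m^{10}+m^8$ pulls, and changes a score by at most $m^{11}$.

By Theorem 4 we can fix $0<r<1/T^*(\boldsymbol b)$. In all sufficiently late stages, the expected increase is at least $r(m^{10}+m^8)$. Let $S$ be the stopping stage, and let $t_i\ge i$ be the number of pulls through stage $i$. Optional stopping at $S\wedge N$ gives
$$r\,\mathbb Et_{S\wedge N}-C\le\log\frac K\delta+\mathbb Em_{S\wedge N}^{11}\le\log\frac K\delta+C\,(\mathbb Et_{S\wedge N})^{11/12},$$
with $C$ independent of $\delta$ and $N$. Letting $N\to\infty$ shows that $\mathbb E\tau_\delta<\infty$, and that $\limsup_{\delta\to0}\mathbb E\tau_\delta/\log(1/\delta)\le1/r$. Now let $r\uparrow1/T^*(\boldsymbol b)$. ∎

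The conditions of Theorem 7 are sharp.

**Theorem 8.** *Let $d\ge2$, and let $p<d$ or $M=\infty$. Every $\delta$-sound strategy satisfies*
$$\mathbb P_{(\boldsymbol q,\boldsymbol b)}(\tau_\delta<\infty)\le2\delta\quad\text{for all }\boldsymbol q\text{ and }\boldsymbol b\in\mathcal T.$$
*In particular, no $\delta$-PC strategy exists for $\delta<1/2$.*

**Proof.** Choose a suboptimal arm $a$, and a point $z$ with $f(z)>\max_j\mu(b_j)$ that is not an atom of $q_a$. Replace $b_a$ by the trap $c_r$ of Lemma 3. For small $r$, this drift lies in $\Theta$ and makes $a$ the unique best arm.

Couple the two models so that they agree until arm $a$ comes within distance $\sqrt r$ of $z$. Brownian motion does not hit a given point when $d\ge2$, and by (2) neither does arm $a$. So, for fixed $n$, the probability of a disagreement within $n$ pulls tends to zero as $r\to0$. Soundness in the modified model gives
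$$\mathbb P_{(\boldsymbol q,\boldsymbol b)}(\tau_\delta\le n,\ \hat a=a^*(\boldsymbol b))\le\delta+o(1).\tag{5}$$
Let $r\to0$ and then $n\to\infty$. The other answers have total probability at most $\delta$. ∎

In dimension two, some prior knowledge is thus indispensable, although its first-order price stays bounded as it becomes weaker.

**Corollary 9.** *Let $d=2$ and $p=\infty$. Fix $\boldsymbol q$ and smooth drifts $\boldsymbol b$ with a unique best arm. For finite $M>\max_a\|b_a\|_\infty$, let $N(\delta,M)$ be the infimum of $\mathbb E_{(\boldsymbol q,\boldsymbol b)}\tau_\delta$ over $\delta$-PC strategies. Then*
$$\sup_M\lim_{\delta\to0}\frac{N(\delta,M)}{\log(1/\delta)}<\infty,\qquad\text{whereas}\qquad\lim_{M\to\infty}N(\delta,M)=\infty\quad\text{for every }\delta<\tfrac12 .$$

**Proof.** By Theorem 7, the first limit is the characteristic time for the bound $M$. It is at most the characteristic time for $M=\infty$, which is finite by Theorem 4.

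For the second claim, fix $n$ and $\epsilon>0$. The trap and the error term in (5) do not depend on the strategy. Hence, for all sufficiently large $M$, every $\delta$-PC strategy has $\mathbb P(\tau_\delta\le n)\le2\delta+\epsilon$. ∎

## 6. Conclusion

For periodic diffusions with smooth drifts, we determined the exact first-order sample complexity of best arm identification in dimension one with no prior bound, and in higher dimensions under every $L^p$ bound that permits identification. In dimension two, a finite change of measure bound does not imply that the problem can be solved. It remains open to find an efficient strategy, to describe the joint dependence on $\delta$ and $M$, and to treat noncompact state spaces.

## References

V. Anantharam, P. Varaiya, and J. Walrand. Asymptotically efficient allocation rules for the multiarmed bandit problem with multiple plays, Part II: Markovian rewards. *IEEE Trans. Automat. Control*, 32, 1987.

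R. R. Bahadur and L. J. Savage. The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.*, 27, 1956.

V. I. Bogachev and M. Röckner. Regularity of invariant measures on finite and infinite dimensional spaces and applications. *J. Funct. Anal.*, 133, 1995.

G. Bottaro and M. E. Marina. Problema di Dirichlet per equazioni ellittiche di tipo variazionale su insiemi non limitati. *Boll. Un. Mat. Ital.*, 8, 1973.

R. Degenne and G. Serré. The optimal rates of sequential testing and bandit identification. arXiv:2612.05673, 2026.

A. Garivier and E. Kaufmann. Optimal best arm identification with fixed confidence. *COLT*, 2016.

T. Hira, V. Boone, U. Ayesta, and I. M. Verloop. Learning in Markovian bandits with non-observable states and constrained decision epochs. arXiv:2606.27448, 2026.

W. Hoeffding. Asymptotically optimal tests for multinomial distributions. *Ann. Math. Statist.*, 36, 1965.

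J. L. Kazdan and F. W. Warner. Curvature functions for compact 2-manifolds. *Ann. of Math.*, 99, 1974.

R. Z. Khasminskii. On positive solutions of the equation $Au+Vu=0$. *Theory Probab. Appl.*, 4, 1959.

N. V. Krylov. On stochastic equations with drift in $L_d$. *Ann. Probab.*, 49, 2021.

T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.*, 6, 1985.

J. Moser. A sharp form of an inequality by N. Trudinger. *Indiana Univ. Math. J.*, 20, 1971.

V. Moulos. A lower bound for identifying the best Markovian arm with fixed confidence. Technical Report UCB/EECS-2019-33, 2019a.

V. Moulos. Optimal best Markovian arm identification with fixed confidence. *NeurIPS*, 2019b. arXiv:1912.00636.

R. Nickl and K. Ray. Nonparametric statistical inference for drift vector fields of multi-dimensional diffusions. *Ann. Statist.*, 48, 2020.

A. Ram and A. Ramdas. The optimal betting wealth growth rate. arXiv:2604.25280, 2026.

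A. Sethi, K. S. Sagar, S. Agrawal, D. Basu, and P. N. Karthik. Asymptotically optimal sequential testing with Markovian data. arXiv:2602.17587, 2026.

G. Stampacchia. Le problème de Dirichlet pour les équations elliptiques du second ordre à coefficients discontinus. *Ann. Inst. Fourier*, 15, 1965.

## Appendix A. Proofs of the Lemmas

### A.1. Proofs of Lemmas 2 and 3

For Lemma 2, put $u=c-b$ and let $k$ be smooth. Choose $\phi$ and $\Psi$ with $\phi'(t)=e^{-t}k(t)$ and $\Psi'=k$. The chain rule gives
$$e^gL_c\phi(g)-L_b\Psi(g)=k(g)\big(u\cdot\nabla g-|\nabla g|^2\big).$$
By stationarity, both terms on the left integrate to zero against $\pi_b$. Let $k$ increase to $\mathbf 1_I$, and apply the Cauchy–Schwarz inequality.

For Lemma 3, take a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. Define
$$g(x)=(d+1)\log\tfrac1r\cdot\chi\Big(\frac{\log|x-z|}{\log r}\Big),\qquad\tilde g(x)=(d+1)\log\tfrac1r\cdot\Big(1-\chi\Big(\frac{|x-z|}r\Big)\Big),$$
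and set $c_r=b^g$ and $\tilde c_r=b^{\tilde g}$. The pointwise bounds follow from $|b^g-b|\le|\nabla g|+C\mathbf 1\{g>0\}$, and likewise for $\tilde g$.

Both $e^g$ and $e^{\tilde g}$ equal $r^{-d-1}$ on the ball of radius $r/2$ about $z$, and equal $1$ outside the ball of radius $\sqrt r$. Both stationary laws therefore converge to the point mass at $z$. ∎

### A.2. Diffusions with Drift Bounded in $L^d$

In this subsection $d\ge2$, $M<\infty$ and $d'=d/(d-1)$. Let $\mathcal B$ be the set of smooth $c$ with $\|c\|_d\le M$. It contains $\Theta$ when $p\ge d$.

Put $R_c:=(1-L_c)^{-1}$. Let $\mathcal G$ consist of all $G=R_c^*\rho$, where $c\in\mathcal B$ and $\rho$ is a smooth positive probability density. Each such $G$ is itself a smooth positive probability density, and
$$G-\Delta G+\operatorname{div}(cG)=\rho.\tag{6}$$
Taking $\rho=\pi_c$ shows that $\pi_c\in\mathcal G$. By duality, for continuous $V$ and $c\in\mathcal B$,
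$$\|R_cV\|_\infty\le\sup_{G\in\mathcal G}\Big|\int VG\Big|.\tag{7}$$

Estimates of the following kind belong to the theory of critical drifts; see Krylov (2021). We give a direct proof by the slicing method of Bottaro and Marina (1973).

**Lemma 10.** *The set $\mathcal G$ is bounded in $L^s$ for some $s>d'$, and is precompact in $L^{d'}$. Moreover, $\sup_{G\in\mathcal G}\|\log G\|_2<\infty$.*

**Proof.** Multiply (6) by $\Phi(G)$, where $\Phi$ is nondecreasing and locally Lipschitz. Integration by parts and Young's inequality give
$$\int\Phi'(G)|\nabla G|^2\le\int\Phi'(G)G^2|c|^2+2\int\Phi(G)(\rho-G).\tag{8}$$
The choice $\Phi(t)=-1/t$ yields
$$\|\nabla\log G\|_2^2\le M^2+2.\tag{9}$$
Since $\int\log G\le0$, the Moser–Trudinger inequality now bounds every $\|G\|_s$ with $s<\infty$ when $d=2$.

For $d\ge3$, fix $\alpha$ with $\frac{d-2}{2d-2}<\alpha<\frac12$, and put $Y=(1+G)^\alpha$. For an open interval $I$, use (8) with
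$$\Phi'(t)=\alpha^2(1+t)^{2\alpha-2}\,\mathbf 1\{(1+t)^\alpha\in I\}.$$
The oscillation of $\Phi$ is at most $\alpha^2/(1-2\alpha)$, so
$$\int_{\{Y\in I\}}|\nabla Y|^2\le\int_{\{Y\in I\}}Y^2|c|^2+C.$$

Given $\xi>0$, choose levels $1=t_0<t_1<\dots<t_N=\infty$ greedily so that
$$\int_{\{t_{j-1}<Y<t_j\}}|c|^d\le\xi^d.$$
Then $N\le1+(M/\xi)^d$. Put $a_j=\|\min(Y,t_j)\|_{2d/(d-2)}^2$. We have $\|Y\|_2^2\le2$, and $\nabla Y=0$ almost everywhere on each level set. The Sobolev and Hölder inequalities therefore give
$$a_j\le C_d\Big(2+\sum_{i\le j}(\xi^2a_i+C)\Big).$$
Take $C_d\xi^2=\frac12$ and absorb the term $i=j$. Induction bounds $a_N$ in terms of $d$ and $M$ alone. This is the required bound, with $s=2\alpha d/(d-2)>d'$.

In either case, $cG$ is now bounded in $L^1$. Let $k$ be the kernel of $(1-\Delta)^{-1}$. By (6),
$$G=k*\rho-\nabla k*(cG).$$
Both $k$ and $\nabla k$ are integrable, so translation is equicontinuous on $\mathcal G$ in $L^1$. Thus $\mathcal G$ is precompact in $L^1$, and by interpolation in $L^{d'}$.

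Finally, the $L^s$ bound keeps $|\{G\ge\frac12\}|$ away from zero. Together with (9), the Poincaré inequality and $\int\log G\le0$, this bounds $\|\log G\|_2$. ∎

**Lemma 11.** *If $c_k\in\mathcal B$ converges weakly in $L^d$ to $\bar c$, then $\mu(c_k)$ converges. The limit depends only on $\bar c$, and we denote it by $\mu(\bar c)$.*

**Proof.** By Lemma 10 there is $\kappa>0$ such that $|\{G\ge\kappa\}|\ge\frac34$ for all $G\in\mathcal G$. Any two members of $\mathcal G$ therefore overlap in mass at least $\kappa/2$. It follows that
$$\operatorname{osc}R_c\varphi\le(1-\kappa/2)\operatorname{osc}\varphi\qquad(c\in\mathcal B).$$

Let $e_j\in\mathcal B$ be mollifications of $\bar c$, converging to it in $L^d$. Let $h_j$ solve $L_{e_j}h_j=\mu(e_j)-f$ with $\int h_j=0$. Since $h_j=R_{e_j}(h_j+f-\mu(e_j))$, the functions $h_j$ are uniformly bounded.

We next bound $\nabla h_j$ in $L^q$ for any finite $q>d'$. Define $\sigma\in(1,d)$ by $1/\sigma=1/d+1/q$. Given $\epsilon>0$, choose a smooth $e$ with $\|e_j-e\|_d\le\epsilon$ for all large $j$. Then
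$$\|\Delta h_j\|_\sigma\le C+\|e\|_\infty\|\nabla h_j\|_\sigma+\epsilon\|\nabla h_j\|_q .$$
Use the Sobolev inequality $\|\nabla h\|_q\le C\|\Delta h\|_\sigma$ and the interpolation inequality $\|\nabla h\|_\sigma\le\epsilon'\|\Delta h\|_\sigma+C_{\epsilon'}\|h\|_\sigma$. Choosing first $\epsilon$ and then $\epsilon'$ small gives $\sup_j\|\nabla h_j\|_q<\infty$.

By stationarity,
$$\mu(c_k)-\mu(e_j)=\int\pi_{c_k}(c_k-\bar c)\cdot\nabla h_j+\int\pi_{c_k}(\bar c-e_j)\cdot\nabla h_j .$$
For fixed $j$, the first integral tends to zero because $\mathcal G$ is precompact in $L^{d'}$. Choose $q$ with $1/s+1/d+1/q\le1$. The second integral is then at most $C\|\bar c-e_j\|_d$ in absolute value. Hence $\mu(c_k)$ and $\mu(e_j)$ converge to a common limit. ∎

**Lemma 12.** *For all $A,\epsilon>0$ there is $\zeta>0$ with the following property. If $c\in\mathcal B$, and $V$ is smooth with $\|V\|_d\le A$ and $\|R_cV\|_\infty\le\zeta$, then for all $x$ and all integers $T\ge1$,*
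$$\mathbb E_{c,x}\exp\int_0^TV(X_t)\,dt\le e^{\epsilon T}.$$

**Proof.** Put $h=R_cV$ and $N_t=\sqrt2\int_0^t\nabla h\cdot dW$. Itô's formula gives $\int_0^1V(X_t)dt\le3\zeta+N_1$. We also have $L_c(h^2)=2h(h-V)+2|\nabla h|^2$. Using (7) and Lemma 10,
$$\sup_x\mathbb E_{c,x}\langle N\rangle_1\le\zeta^2+2e\zeta\,\|R_c|V|\|_\infty\le\zeta^2+CA\zeta .$$
The Cauchy–Schwarz inequality and Khasminskii's lemma now give
$$\mathbb E_{c,x}e^{N_1}\le\big(\mathbb E_{c,x}e^{2\langle N\rangle_1}\big)^{1/2}\le\big(1-2\zeta^2-2CA\zeta\big)^{-1/2}.$$
For small $\zeta$ this proves the case $T=1$. The Markov property gives the rest. ∎

### A.3. Proof of Lemma 5

**The case $d\ge2$.** Mollifying and slightly shrinking a drift shows that $\Theta$ is dense in $\overline\Theta$ for the $L^d$ norm. Fix $\bar c\in\overline\Theta$, and take $c',c''\in\Theta$ within $L^d$ distance $\eta'$ of it. Put $u=b-c'$ and
$$\Lambda_T:=\frac12\int_0^Tu\cdot(dX-c''dt)-\frac14\int_0^T|u|^2dt .$$
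Under the drift $b$, almost surely,
$$\frac{\Lambda_T}T\to D(b\,\|\,c')+\frac12\int u\cdot(c'-c'')\,\pi_b .$$
Since $\|u\|_2\le2M$, we can choose $\eta'$ so that this limit always exceeds $D(b\,\|\,c')-\eta/2$, and so that $\operatorname{dist}(c',\bar c)<\eta/2$. We now fix $c'$, leaving $c''$ free to be taken closer to $\bar c$. Under $b$, the event
$$F_T:=\{\Lambda_T\ge T(D(b\,\|\,c')-\eta/2)\}$$
has probability tending to one.

Under any $c\in\Theta$, the variable $e^{\Lambda_T}$ is the martingale (2) multiplied by $\exp(\frac12\int_0^Tu\cdot(c-c'')dt)$. By Hölder's inequality,
$$\mathbb E_{c,x}e^{(1-\eta)\Lambda_T}\le\Big(\mathbb E_{c,x}\exp\int_0^TV(X_t)dt\Big)^\eta,\qquad V:=\frac{1-\eta}{2\eta}\,u\cdot(c-c'').$$
Here $\|V\|_d\le A:=M\|u\|_\infty/\eta$. Take $\zeta$ from Lemma 12 for this $A$ and $\epsilon=\eta/2$.

By (7) and the precompactness of $\mathcal G$, we can choose $c''$ close enough to $\bar c$, and a weak neighbourhood $U$ of $\bar c$ in $\overline\Theta$, so that $\|R_cV\|_\infty\le\zeta$ for all $c\in U\cap\Theta$. Shrink $U$ so that it lies within distance $\eta/2$ of $\bar c$. For all such $c$ we then have $\operatorname{dist}(c,c')\le\eta$, and Markov's inequality gives
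$$Q_{c,x}(F_T)\le\exp\big(-T[(1-\eta)D(b\,\|\,c')-\eta]\big).$$
Finitely many of these neighbourhoods cover $\overline\Theta$. Let $E_T$ be the intersection of their events $F_T$.

**The case $d=1$.** In this part, $\partial$ denotes the spatial derivative. Write $\pi=\pi_b$. The current $J=b\pi-\partial\pi$ is constant. For small $\xi>0$, define
$$\mathcal C:=\{(\rho,j)\in L^\infty\times\mathbb R:\|\rho/\pi-1\|_\infty\le\xi,\ |j-J|\le\xi\}.$$
Let $\sigma$ be the first time after $T-\sqrt T$ at which the path is at $X_0$. Let $\ell_t$ be the occupation density up to time $t$, and let $k$ be the winding number of the closed path on $[0,\sigma]$. Set
$$E_T:=\{\sigma\le T,\ (\ell_\sigma/T,\,k/T)\in\mathcal C\}.$$

We first check (i). The function $\ell_1$ is continuous and $\mathbb E\|\ell_1\|_\infty<\infty$, by (2) and the standard moment bounds for Brownian local time. The ergodic theorem in the separable Banach space $C(\mathbb T^1)$ then gives $\ell_t/t\to\pi$ uniformly, almost surely. The lifted path has asymptotic speed $\int b\pi=J$. Expected hitting times of points are uniformly bounded under $b$, so $\mathbb P(\sigma\le T)\to1$. This proves (i).

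For (ii), fix any smooth $c$. By Itô's formula, the logarithm of (2) at time $\sigma$ equals $T\,\Gamma(u;\ell_\sigma/T,k/T)$, where
$$\Gamma(u;\rho,j):=\int\Big[\tfrac12ju-\big(\tfrac12\partial u+\tfrac12cu+\tfrac14u^2\big)\rho\Big].$$
There is no boundary term, because the path is closed. Optional stopping at $\sigma\wedge T$ gives
$$Q_{c,x}(E_T)\le e^{-TI},\qquad I:=\sup_u\min_{(\rho,j)\in\mathcal C}\Gamma(u;\rho,j).$$

The set $\mathcal C$ is convex and weak-star compact. The function $\Gamma$ is concave in $u$, and continuous and affine in $(\rho,j)$. By the minimax theorem we may exchange the supremum and the minimum. Integration by parts shows that $\sup_u\Gamma$ is infinite unless $\rho\in H^1$, in which case
$$\sup_u\Gamma(u;\rho,j)=\int\frac{(j+\partial\rho-c\rho)^2}{4\rho}.$$
Mollifying a minimizer, we obtain a smooth $\rho$ and a number $j$ for which this integral is at most $I+\xi$, with $\|\rho/\pi-1\|_\infty\le2\xi$ and $|j-J|\le\xi$.

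Put $\tilde b=(j+\partial\rho)/\rho$ and $c'=c+b-\tilde b$. Then
$$D(b\,\|\,c')=\frac14\int(\tilde b-c)^2\pi\le\frac{I+\xi}{1-2\xi}.$$
Moreover,
$$c'-c=\partial\log(\pi/\rho)+J/\pi-j/\rho .$$
The integral of this function over any interval of length at most one is bounded in absolute value by $C\xi$, where $C$ depends on $b$ but not on $c$. By (1), $|\log(\pi_{c'}/\pi_c)|\le2C\xi$. Taking $\xi$ small in terms of $b$, $f$ and $\eta$ proves (ii). ∎

### A.4. Proof of Lemma 6

Label the arms so that $a^*(\boldsymbol b)=1$. After passing to a subsequence, we may assume that the lower limit is a finite limit, and that $\mu(c_a^k)>\mu(c_1^k)$ for one fixed arm $a$.

**The case $d=1$.** The drifts $c_a'^k$ are bounded in $L^2$. By (1), their stationary densities are bounded below uniformly in $k$. Hence $\mu(c_a'^k)\le\max f-2\gamma$ for some $\gamma>0$. Choose a smooth $e$ with $\mu(e)\ge\max f-\gamma$.

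Replace $c_a'^k$ by $c_a'^k\oplus_{t_k}e$, where $t_k\to0$ and
$$t_k\gamma>2\max_j\operatorname{dist}(c_j^k,c_j'^k).$$
The mean rises by at least $t_k\gamma$, so the resulting model lies in $\operatorname{Alt}(\boldsymbol b)$. The mixing weight $\omega$ tends to zero uniformly, so the weighted cost changes by $o(1)$. This proves the claim.

**The case $d\ge2$.** Along a further subsequence, $\boldsymbol c^k$ and $\boldsymbol c'^k$ have a common weak limit $\bar{\boldsymbol c}\in\overline\Theta^K$. The formula for $D(b_j\,\|\,\cdot)$ defines a continuous and weakly lower semicontinuous function on $L^2$. It therefore suffices to approximate $\bar{\boldsymbol c}$ strongly in $L^2$ by members of $\operatorname{Alt}(\boldsymbol b)$.

Choose $e_j^k\in\Theta$ converging to $\bar c_j$ in $L^d$, and also in $L^p$ if $p<\infty$. By Lemma 11, $\mu(e_j^k)\to\mu(\bar c_j)$ and $\mu(\bar c_a)\ge\mu(\bar c_1)$. If this inequality is strict, then $\boldsymbol e^k$ is eventually an alternative, and we are done.

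Suppose instead that both means equal $\bar\mu$. Along a subsequence, either $\mu(c_a^k)>\bar\mu$ for all $k$, or $\mu(c_1^k)<\bar\mu$ for all $k$. We treat the first case, the second being symmetric. It is enough to find drifts in $\Theta$, arbitrarily close to $\bar c_a$ in $L^2$, whose means exceed $\bar\mu$. The other arms can then be given the drifts $e_j^k$ with $k$ large.

If $p<\infty$ and $\|\bar c_a\|_p=M$, then $c_a^k\to\bar c_a$ strongly in $L^p$, by uniform convexity. These drifts serve the purpose.

In the remaining cases, fix $e\in\Theta$ with $\mu(e)>\bar\mu$, and consider
$$e_a^k\oplus_te=e_a^k+\omega(e-e_a^k).$$
For fixed $t>0$ and large $k$, its mean exceeds $\bar\mu$. By the bound on $\log\pi_{e_a^k}$ in Lemma 10, $\omega\to0$ in measure as $t\to0$, uniformly in $k$. Since $0\le\omega\le1$ and $e_a^k$ converges strongly, $\omega(e-e_a^k)\to0$ in $L^2$ uniformly in $k$, and also in $L^p$ if $p<\infty$.

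It remains to check that the mixed drift lies in $\Theta$. If $p=\infty$, it is a pointwise convex combination of two members of $\Theta$. If $p<\infty$, then $\|\bar c_a\|_p<M$, so it lies in $\Theta$ for small $t$ and large $k$. ∎
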